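\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ca}{\mathcal{C}^{\alpha/2,\alpha}}
\newcommand{\Cb}{\mathcal{C}^{1+\alpha/2,2+\alpha}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Learning optimal policies in fully nonlinear Mean Field Games:\\ Smoothed Policy Iteration with controlled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
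\maketitle

\begin{abstract}
We extend the convergence theorem of Tang and Song for the Smoothed Policy Iteration algorithms \textbf{SPI1} and \textbf{SPI2} to Mean Field Games in which agents control the diffusion matrix as well as the drift. The games are uniformly parabolic, on the torus, with a compact convex control set and smoothing nonlocal couplings. For potential games with a strongly convex Lagrangian, every cluster point of \textbf{SPI2} is an equilibrium, in any dimension and without a smallness or Cordes condition. Under Lasry--Lions monotonicity the whole sequence converges, polynomially for the learning rate $2/(n+2)$ and geometrically for a small constant learning rate. The same holds for \textbf{SPI1} when the diffusion matrices are scalar or close to scalar. In the monotone drift control setting of Tang and Song, the exploitability of both algorithms is $O(n^{-4+\eps})$. Two variants of \textbf{SPI2} cover monotone games without a potential, with a rate, and potential games with a nondifferentiable Hamiltonian, without a rate.
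\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) go back to \cite{hmc,ll}. They model a continuum of identical agents, each optimizing against the distribution of the others. Methods for learning their equilibria have mostly been analysed for agents who choose a drift and take the noise as given. We let the agents choose the diffusion matrix too. On $Q=[0,T]\times\T$, the equilibrium system is then fully nonlinear:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&-\partial_tu+H(x,\D u)=f[m(t)](x)&&\text{in }Q,\\
(ii)\quad&\partial_tm+\D^*\big(mH_p(x,\D u)\big)=0&&\text{in }Q,\\
&m(0)=m_0,\quad u(T)=g[m(T)]&&\text{in }\T.
\end{aligned}\right.
\end{equation}
Here $\D u=(-D^2u,\nabla u)$ and $\D^*$ is its formal adjoint. A control is a pair $q=(a,b)$, made of a symmetric matrix and a vector, in a given set $A$. It moves the state by $dX_t=-b\,dt+\sqrt{2a}\,dB_t$ at the running cost $L(X_t,q)+f[m(t)](X_t)$, and $g$ is the terminal cost. Thus
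$$
q\cdot\D u=-a:D^2u+b\cdot\nabla u,\qquad \D^*(mq)=-\partial_{ij}(a_{ij}m)-\mathrm{div}(bm),\qquad
H(x,p)=\max_{q\in A}\{q\cdot p-L(x,q)\}.
$$
The Hamilton--Jacobi--Bellman (HJB) equation $(i)$ gives the value function. The Fokker--Planck--Kolmogorov (FPK) equation $(ii)$ gives the density of a population that uses the optimal feedback $H_p(x,\D u)$.

\textbf{Literature.} Policy iteration for MFGs was proposed in \cite{ccg}, and rates under additional quantitative assumptions were found in \cite{ct}. Tang and Song \cite{ts} stabilized the method by averaging either the policies (\textbf{SPI1}) or the densities and fluxes (\textbf{SPI2}). They consider potential games with $a\equiv\sigma I$ and the learning rate $2/(n+2)$. Their main theorem says that cluster points solve the MFG system, and that the whole sequence converges in the monotone case. It gives no rate. The proof follows the analysis of Fictitious Play in \cite{ch}. Rates for Fictitious Play and the related conditional gradient method, including linear ones, are proved in \cite{lp,ns}. Those methods solve a nonlinear HJB equation at every step, and the diffusion is again not controlled.

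Existence and uniqueness for MFGs with controlled diffusion are studied in \cite{lacker,cjk,ir,ss}. We are not aware of a published global convergence theorem for policy iteration in such games. For a single agent the subject is recent. Small control of the diffusion is treated in \cite{twz}, global convergence in Sobolev spaces, notably in one dimension, in \cite{miao}, and local quadratic convergence in \cite{ggktz}. Entropy-regularized problems are considered in \cite{expl,wz}, and Wang and Zhou \cite{wz} obtain algebraic rates without a smallness condition on the controlled diffusion.

\textbf{Contributions.} We assume that $A$ is compact, convex and uniformly elliptic, that $m_0$ is positive and H\"older continuous, and that $f$ and $g$ are smoothing and Lipschitz. Except in the last item below, $L$ is strongly convex. The learning rates $\gamma_n$ are eventually small and have a divergent sum.
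\begin{itemize}
\item In every potential game, all cluster points of \textbf{SPI2} solve \eqref{MFG}. In the monotone case the error is at most $C\exp(-c\sum_{k<n}\gamma_k)$, uniformly in the initial policy (Theorem \ref{thm2}). The same is true of \textbf{SPI1} for scalar or nearly scalar diffusion matrices (Theorem \ref{thm1}). These two theorems contain the main theorem of \cite{ts} for nonlocal couplings, see Remark \ref{rem:ts}.
\item In the monotone setting of \cite{ts}, with $\gamma_n=2/(n+2)$, the exploitability of both algorithms is $O(n^{-4+\eps})$ (Theorem \ref{thm3}).
\item For monotone games no potential is needed, provided that \textbf{SPI2} makes a fixed, large enough number of improvement steps per iteration (Theorem \ref{thm4}).
\item For potential games with a merely convex $L$, cluster points are still equilibria, provided that the greedy step of \textbf{SPI2} is slightly regularized and $\sum\gamma_n^2<\infty$ (Theorem \ref{thm5}).
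\end{itemize}
We do not know whether \textbf{SPI1} converges for arbitrary diffusion matrices, and the constant $c$ above is not explicit.

The argument of \cite{ts} rests on Schauder bounds for $u^{(n)}$ and on a positive lower bound for $m^{(n)}$, both uniform in $n$. Neither is available here, because the leading coefficient at one step is a function of the Hessian at the previous step. We use regularity only for exact best responses. Lemma \ref{lem:FPK} compares the density of an arbitrary policy with that of a regular one. It bounds their squared distance, and the measure of the set where the first density is small, by a quadratic control cost. This tells us both how much one step gains and how far it moves the population.

Several ideas come from earlier work. Identity \eqref{pdl} is the performance difference formula of \cite{kl}. The descent of the potential is from \cite{ch,ts}, and its combination with a quadratic bound on the step is from \cite{lp}. Exploitability serves as a Lyapunov function for monotone games in \cite{hs,perrin}. A switching argument and estimates for equations with rough coefficients are used for one agent in \cite{wz} and in work cited there. Our covering argument is in the spirit of \cite{fs}.

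Section \ref{sec:pre} contains the assumptions and the estimates that do not depend on the algorithm. Section \ref{sec:main} describes the algorithms and proves the five theorems. The parabolic theory that we quote is collected in Appendix \ref{app}.

\section{Preliminaries and Assumptions}\label{sec:pre}

\subsection{Functional spaces and data}

We use the standard parabolic spaces $\Ca(Q)$, $\Cb(Q)$ and $W^{1,2}_r(Q)$, and write $\|\cdot\|_r$ for the norm of $L^r(Q)$. Matrices carry the Frobenius norm. The set $\mathcal P(\T)$ of probability measures carries the Wasserstein distance $\dd_1$, and $\|\cdot\|_{\rm Lip}$ is the sup norm plus the Lipschitz constant. Fix $\beta\in(0,1)$.
\begin{itemize}
\item[($A1$)] $m_0\in\mathcal C^\beta(\T)$ is a strictly positive probability density.
\item[($A2$)] $A$ is compact and convex, and there is $\lambda>0$ with $a\ge\lambda I$ for all $(a,b)\in A$. The function $L$ is Lipschitz on $\T\times A$, and $q\mapsto L(x,q)-\kappa|q|^2$ is convex for some $\kappa>0$.
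\item[($A3$)] $\|f[m]\|_{\rm Lip}+\|g[m]\|_{\mathcal C^{2+\beta}}\le C$ and $\|f[m]-f[m']\|_{\rm Lip}+\|g[m]-g[m']\|_{\rm Lip}\le C\dd_1(m,m')$.
\end{itemize}
These three assumptions are always in force, except that Subsection \ref{sec:nonsmooth} allows $\kappa=0$. The next three are used only where stated.
\begin{itemize}
\item[($P$)] There are $F,G:\mathcal P(\T)\to\R$ with $F[m']-F[m]=\int_0^1\int_{\T}f[m+s(m'-m)]\,d(m'-m)\,ds$, and likewise for $G$ and $g$.
\item[($A4$)] $\int_{\T}(f[m]-f[m'])\,d(m-m')\ge0$ for all $m,m'$, and likewise for $g$.
\item[($A5$)] There are $\sigma_0>\sigma_1\ge0$ such that each matrix $a$ occurring in $A$ can be written as $\sigma I+a'$ with $\sigma\ge\sigma_0$ and $|a'|\le\sigma_1$.
\end{itemize}
Assumption ($A5$) is of Cordes type. It holds if $d=1$, and whenever $a=\sigma I$ with $\sigma$ controlled in an arbitrary compact interval of $(0,\infty)$.

Fix $0<\alpha\le\min\{\beta,1/2\}$ small enough for Proposition \ref{A:bellman}. A \emph{policy} is an element of $\Ca(Q;A)$. Constants $C,c>0$ depend only on the data and on $\alpha$. In particular they do not depend on the H\"older norm of a policy, unless we say so.

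Let $H_p(x,p)$ be the maximizer in the definition of $H$. Omitting $x$ from the notation, we put
\begin{equation}\label{B}
\B(q,p):=H(x,p)+L(x,q)-q\cdot p\ \ge\ \kappa|q-H_p(x,p)|^2 .
\end{equation}
The function $\B$ is convex in $q$ and vanishes at $q=H_p(x,p)$. Adding \eqref{B} at two points gives
$$
|H_p(x,p)-H_p(x',p')|\le C\big(|p-p'|+|x-x'|^{1/2}\big).
$$
Hence $H_p(x,\D u)$ is a policy whenever $u\in\Cb(Q)$. A \emph{solution} of \eqref{MFG} is a pair $(u,m)\in\Cb(Q)\times\Ca(Q)$, with $(ii)$ understood in distributions.

\begin{remark}\label{rem:ts}
The setting of \cite{ts} is $A=\{\sigma I\}\times\bar B_R$, with $L$ the conjugate of a $\mathcal C^2$ uniformly convex Hamiltonian. Their assumptions on the nonlocal data imply ($A1$)--($A3$), ($P$) and ($A5$). They take $R$ larger than the a priori bound on optimal drifts, so \eqref{MFG} has the same solutions as their unconstrained system.

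When $a\equiv\sigma I$, the value functions of all policies are bounded in $W^{1,2}_r(Q)$ for every $r<\infty$. Their densities are equicontinuous and uniformly bounded above and away from zero \cite{lsu,aronson}. In that case the convergence proved below therefore holds in the uniform norm for $u^{(n)}$, $\nabla u^{(n)}$ and $m^{(n)}$.
\end{remark}

\subsection{Potential MFG and exploitability}\label{sec:pot}

Write $\LL^q\psi=-\partial_t\psi+q\cdot\D\psi$. For a policy $q$, let $m^q$ solve $\partial_tm+\D^*(mq)=0$ with $m(0)=m_0$. By Proposition \ref{A:FPK}, $m^q$ is positive and H\"older continuous, and for $\psi\in W^{1,2}_2$ and $s\le\tau$,
\begin{equation}\label{dual}
\int_{\T}m^q(s)\psi(s)=\int_{\T}m^q(\tau)\psi(\tau)+\int_s^\tau\!\!\int_{\T}m^q\LL^q\psi .
\end{equation}
Since $m^q(t)$ is the law of a diffusion with bounded coefficients, $\dd_1(m^q(t),m^q(s))\le C_0|t-s|^{1/2}$ with $C_0$ independent of $q$. Let $\M$ be the set of flows of measures that satisfy this inequality and start at $m_0$. It is convex, and compact for $\dd(\mu,\nu)=\max_t\dd_1(\mu(t),\nu(t))$. Put
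$$
\langle\Phi[\mu],\rho\rangle=\int_Qf[\mu(t)]\rho+\int_{\T}g[\mu(T)]\rho(T).
$$
By ($A3$), for flows in $\M$,
\begin{equation}\label{bil}
|\langle\Phi[\mu]-\Phi[\nu],\rho-\rho'\rangle|\le C\,\dd(\mu,\nu)\,\dd(\rho,\rho').
\end{equation}

For $\mu\in\M$ and a policy $q$, define $u^{q,\mu}$ and $v^\mu$ in $\Cb(Q)$ by
$$
\LL^qu^{q,\mu}=L(x,q)+f[\mu(t)],\qquad -\partial_tv^\mu+H(x,\D v^\mu)=f[\mu(t)],\qquad u^{q,\mu}(T)=v^\mu(T)=g[\mu(T)].
$$
The best response to $\mu$ is $q_\mu=H_p(x,\D v^\mu)$, and its density is $m_\mu=m^{q_\mu}$. So $(u,m)$ is a solution if and only if $m\in\M$, $u=v^m$ and $m=m_m$. Proposition \ref{A:bellman} and the maximum principle give
\begin{equation}\label{reg}
\|v^\mu\|_{\Cb}+\|q_\mu\|_{\Ca}\le C,\qquad \|u^{q,\mu}-u^{q,\nu}\|_\infty+\|v^\mu-v^\nu\|_\infty\le C\dd(\mu,\nu).
\end{equation}

Let $u=u^{q,\mu}$ and $v=v^\mu$, and call $D=\B(q,\D u)\ge0$ the residual of $q$. Subtracting the two equations gives, at every point,
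\begin{equation}\label{key}
\LL^y(u-v)=D-\B(y,\D u)+\B(y,\D v)\qquad\text{for all }y\in A.
\end{equation}
By \eqref{dual}, the cost of $q$ against $\mu$ is
$$
\ell(q;\mu):=\int_{\T}m_0u(0)=\int_Qm^qL(x,q)+\langle\Phi[\mu],m^q\rangle .
$$
By \eqref{key} with $y=q$, the excess of this cost over the optimal one is
\begin{equation}\label{gap}
\E(q;\mu):=\int_{\T}m_0(u-v)(0)=\int_Qm^q\B(q,\D v)\ \ge\ \kappa\int_Qm^q|q-q_\mu|^2 .
\end{equation}
The \emph{exploitability} of $q$ is $E(q)=\E(q;m^q)$. Both quantities are bounded by a constant. Integrating \eqref{key} with $y=\tilde q$ against $m^{\tilde q}$, we obtain for every policy $\tilde q$
\begin{equation}\label{pdl}
\E(q;\mu)-\E(\tilde q;\mu)=\int_Qm^{\tilde q}\big(D-\B(\tilde q,\D u)\big).
\end{equation}

Under ($P$), the potential $J(q)=\int_Qm^qL(x,q)+\int_0^TF[m^q(t)]dt+G[m^q(T)]$ is bounded. With $\rho=m^{\tilde q}-m^q$,
\begin{equation}\label{J}
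J(\tilde q)-J(q)=\E(\tilde q;m^q)-E(q)+\int_0^1\langle\Phi[m^q+s\rho]-\Phi[m^q],\rho\rangle\,ds .
\end{equation}
The last term is at most $C\dd(m^{\tilde q},m^q)^2$ by \eqref{bil}. It is nonnegative under ($A4$).

\subsection{Some estimates for the FPK equation}\label{sec:FPK}

This subsection does not involve $L$, $f$ or $g$. We fix a reference policy $q_*$ and allow constants to depend on a bound for $\|q_*\|_{\Ca}$. By Proposition \ref{A:FPK}, the density $m_*=m^{q_*}$ satisfies $\vartheta\le m_*\le1/\vartheta$ for a constant $\vartheta\in(0,1]$. Put
$$
\mathcal I(q)=\int_Qm^q|q-q_*|^2 .
$$

\begin{lemma}\label{lem:pen}
Let $\phi\in\Ca(Q)$ with $|\phi|\le M$. Let $\psi\in\Cb(Q)$ solve
\begin{equation}\label{pen}
\max_{y\in A}\big\{\LL^y\psi-|y-q_*|^2\big\}=\phi,\qquad\psi(T)=0 .
\end{equation}
Then $\big|\int_{\T}m_0\psi(0)-\int_Qm_*\phi\big|\le C_M\int_Q\phi^2$, where $C_M$ does not depend on the H\"older norm of $\phi$.
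\end{lemma}
\begin{proof}
The solution exists by Proposition \ref{A:bellman}(i). For $y_0\in A$, let $\Lambda(y_0,p)=\max_{y\in A}\{y\cdot p-|y-y_0|^2\}$. This function is convex in $p$, and $\Lambda(y_0,0)=0$. The maximizer $y$ is the projection of $y_0+p/2$ on $A$. Hence $\Lambda_p=y\in A$ and $|\Lambda_{y_0}|=2|y-y_0|\le|p|$. So Proposition \ref{A:bellman}(ii) applies to $\Lambda(q_*(t,x),p)$, and with $r=d+4$,
\begin{equation}\label{Lr}
\int_Q|\D\psi|^r\le C\int_Q|\phi|^r\le C_M\int_Q\phi^2 .
\end{equation}
We also have $0\le\Lambda(y_0,p)-y_0\cdot p\le|p|^2/4$. Therefore $\LL^{q_*}\psi=\phi-N$ with $0\le N\le|\D\psi|^2/4$. The linear $L^2$ estimate of Proposition \ref{A:lin} and Young's inequality give
$$
\int_Q|\D\psi|^2\le C\int_Q\phi^2+C\int_Q|\D\psi|^4\le C\int_Q\phi^2+\frac12\int_Q|\D\psi|^2+C\int_Q|\D\psi|^r .
$$
Together with \eqref{Lr}, this shows $\int_QN\le C_M\int_Q\phi^2$. Finally, $\int_{\T}m_0\psi(0)=\int_Qm_*(\phi-N)$ by \eqref{dual}.
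\end{proof}

\begin{lemma}\label{lem:FPK}
The following estimates hold for every policy $q$.
\begin{itemize}
\item[(i)] $\int_Q\min\{|m^q-m_*|,|m^q-m_*|^2\}\le C\mathcal I(q)$.
\item[(ii)] $\|m^q-m_*\|_1^2+\dd(m^q,m_*)^2\le C\mathcal I(q)$.
\item[(iii)] For each $\eps>0$ there is $\eta>0$, independent of $q$, such that $|\{m^q<\eta\}|\le\eps\mathcal I(q)$. Consequently, for measurable $0\le\phi\le M$,
\begin{equation}\label{lower}
\int_Q\phi\le C_\eps\int_Qm^q\phi+\eps M\mathcal I(q).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Write $m=m^q$ and $\mathcal I=\mathcal I(q)$.

(i) Let $\chi$ be the truncation of $m_*-m$ to $[-1,1]$. Solve \eqref{pen} with $\phi=\delta\chi$, where $0<\delta\le1$. Then $\LL^q\psi\le\phi+|q-q_*|^2$. Lemma \ref{lem:pen} and \eqref{dual} give
$$
\delta\int_Qm_*\chi-C_1\delta^2\int_Q\chi^2\le\int_{\T}m_0\psi(0)\le\delta\int_Qm\chi+\mathcal I.
$$
Now $\chi^2\le(m_*-m)\chi=\min\{|m-m_*|,|m-m_*|^2\}$. It suffices to choose $\delta$ with $C_1\delta\le1/2$.

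(ii) The $L^1$ bound follows from (i), since $\mathcal I$ is bounded. Let $Y=\{m>1+1/\vartheta\}$. On $Y$ we have $m-m_*\ge1$ and $m\le C(m-m_*)$. So, by (i), the function $\omega(t)=\int_{\T}1_Ym\,dx\in[0,1]$ satisfies $\int_0^T\omega\le C\mathcal I$.

Take $\tau\le T$ and a smooth $1$-Lipschitz function $\varphi$. Solve $\LL^{q_*}\psi=0$ on $[0,\tau]$ with $\psi(\tau)=\varphi$. By \eqref{dual},
$$
\int_{\T}\varphi\,(m_*-m)(\tau)=\int_0^\tau\!\!\int_{\T}m\,(q-q_*)\cdot\D\psi .
$$
Proposition \ref{A:lin} gives $\|\D\psi\|_2\le C$ and $|\D\psi(t,\cdot)|\le C(\tau-t)^{-1/2}$. Outside $Y$ the density is bounded, so this part of the integral is at most $C\sqrt{\mathcal I}$ by the Cauchy--Schwarz inequality. Since $0\le\omega\le1$, the part over $Y$ is at most
$$
C\int_0^\tau\omega(t)(\tau-t)^{-1/2}dt\le2C\Big(\int_0^T\omega\Big)^{1/2}\le C\sqrt{\mathcal I}.
$$

(iii) For $t<0$, set $m=m_0$ and $(a,b)=(I/m_0,0)$. The FPK equation and \eqref{dual} remain valid, and the ellipticity constants still depend only on the data. For $t>T$, extend $q$ by any constant in $A$.

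A \emph{box} is a set $K=[k\rho^2,(k+1)\rho^2)\times S$, where $k\ge0$ is an integer, $\rho\in\{1,\frac12,\frac14,\dots\}$, and $S\subset\T$ is a dyadic cube of side $\rho$. Let $K^-$ be $K$ shifted back in time by $6d\rho^2$. Fix $\delta\in(0,1)$ and put $Z=\{(t,x)\in Q:m<\eta\}$, with $\eta$ to be chosen. Call $K$ \emph{full} if $|Z\cap K|\ge\delta|K|$.

Let $K$ be full. Solve $\LL^qw=1_{Z\cap K}$ for $t<T$, with $w=0$ for $t\ge T$. The coefficients are continuous on each side of $t=0$, so $w$ exists and is locally in $W^{1,2}_r$ for all $r<\infty$. Also $w\ge0$. We view $w$ as a periodic function on $\R^d$. Put $\varrho=2\sqrt d\,\rho$. For each $(s,x)\in K^-$, the box $K$ lies in $(s+\varrho^2,s+2\varrho^2)\times B_{\varrho/2}(x)$. Rescaling Proposition \ref{A:krylov}(ii) gives
$$
\delta\rho^{d+2}\le C\varrho^{d+2}\big(w(s,x)/\varrho^2\big)^\theta .
$$
Thus $w\ge c_\delta\rho^2$ on $K^-$. By \eqref{dual}, for each time $s$ of $K^-$,
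$$
c_\delta\rho^2\int_Sm(s)\le\int_{\T}m(s)w(s)=\int_{Z\cap K}m\le\eta\rho^{d+2}.
$$
Choose $\eta=c_\delta\vartheta/2$. We have shown that the mean of $m$ over $K^-$ is at most $\vartheta/2$ for every full box $K$.

When $\rho=1$ this mean equals $1$, so no box of side $1$ is full. Let $K_i$ be the maximal full boxes. They are disjoint, and they cover $Z$ up to a null set by Lebesgue's differentiation theorem. The parent of $K_i$ is not full, so
$$
|Z|\le2^{d+2}\delta\sum_i|K_i| .
$$
Let $\Theta=((\vartheta-m)^+)^2$ on $Q$ and $\Theta=0$ elsewhere. Since $m_0\ge\vartheta$, this formula also holds for $t<0$. By Jensen's inequality, the mean of $\Theta$ over $K_i^-$ is at least $\vartheta^2/4$. Hence the parabolic maximal function of $\Theta$ is at least $c$ on $K_i$, with $c$ independent of $\delta$. The weak $(1,1)$ inequality gives $\sum_i|K_i|\le C\int_Q\Theta$.

As $\vartheta\le\min\{1,m_*\}$, the function $\Theta$ is at most the integrand in (i). Therefore $|Z|\le C\delta\mathcal I$ with $C$ independent of $\delta$, and we take $\delta$ small. Estimate \eqref{lower} follows with $C_\eps=1/\eta$.
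\end{proof}

\subsection{Some results on policy improvement}

By \eqref{reg}, Subsection \ref{sec:FPK} applies to $q_*=q_\mu$, with constants uniform in $\mu\in\M$. For this choice, \eqref{gap} reads $\kappa\mathcal I(q)\le\E(q;\mu)$.

\begin{proposition}\label{prop:imp}
There are $C$ and $c_0\in(0,1)$ such that, for every $\mu\in\M$ and every policy $q$,
\begin{equation}\label{errs}
\|u^{q,\mu}-v^\mu\|_\infty^{d+1}+\dd(m^q,m_\mu)^2+\|m^q-m_\mu\|_1^2+\|q-q_\mu\|_2^2\le C\E(q;\mu).
\end{equation}
Moreover, with $q'=H_p(x,\D u^{q,\mu})$ and any $\gamma\in[0,1]$,
\begin{equation}\label{contr}
\E\big((1-\gamma)q+\gamma q';\mu\big)\le(1-c_0\gamma)\,\E(q;\mu).
\end{equation}
\end{proposition}
\begin{proof}
We drop $\mu$ from $\E$. Put $e=u^{q,\mu}-v^\mu$ and $h=\B(q,\D v^\mu)$, so that $\LL^qe=h$. By \eqref{reg}, there is a constant $M$ with $0\le h\le h+|q-q_\mu|^2\le M$. By \eqref{lower} and \eqref{gap},
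$$
\int_Qh\le C\int_Qm^qh+M\mathcal I(q)\le C\E(q).
$$
The last term in \eqref{errs} is bounded using $\kappa|q-q_\mu|^2\le h$. The first is bounded using Proposition \ref{A:krylov}(i), which gives $\|e\|_\infty^{d+1}\le CM^d\int_Qh$. The other two are covered by Lemma \ref{lem:FPK}(ii).

To prove \eqref{contr}, let $D$ be the residual of $q$ and put $\phi=\min\{D,M\}\in\Ca(Q)$. Identity \eqref{key} with $y=q_\mu$ gives $\LL^{q_\mu}e\le D$. With $y=q$ it gives $\LL^qe+|q-q_\mu|^2\le M$. Hence
$$
\min_{y\in A}\big\{\LL^ye+|y-q_\mu|^2\big\}\le\phi .
$$
So $-e$ is a supersolution of \eqref{pen} with right-hand side $-\phi$. If $\psi$ is the solution of that problem, then $e\le-\psi$ by comparison. Lemma \ref{lem:pen} now gives
\begin{equation}\label{upper}
\E(q)\le\int_Qm_\mu\phi+C\int_Q\phi^2\le C'\int_Q\phi .
\end{equation}

Let $\tilde q=(1-\gamma)q+\gamma q'$. By convexity, $\B(\tilde q,\D u^{q,\mu})\le(1-\gamma)D$. So \eqref{pdl} gives
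\begin{equation}\label{gain}
\E(q)-\E(\tilde q)\ge\gamma\int_Qm^{\tilde q}D\ge0 .
\end{equation}
In particular $\kappa\mathcal I(\tilde q)\le\E(q)$. We insert \eqref{lower}, for the policy $\tilde q$, into \eqref{upper} and obtain
$$
\E(q)\le C'C_\eps\int_Qm^{\tilde q}D+\frac{\eps C'M}{\kappa}\E(q).
$$
Taking $\eps=\kappa/(2C'M)$ shows $\int_Qm^{\tilde q}D\ge c_0\E(q)$. Then \eqref{gain} gives \eqref{contr}.
\end{proof}

\begin{lemma}\label{lem:shift}
For all $\mu,\nu\in\M$ and every policy $q$,
\begin{align}
\E(q;\nu)&\le\E(q;\mu)+\langle\Phi[\nu]-\Phi[\mu],m^q-m_\mu\rangle+C\dd(\mu,\nu)^2,\label{shift1}\\
\E(q;\nu)^{1/2}&\le\E(q;\mu)^{1/2}+C\dd(\mu,\nu).\label{shift2}
\end{align}
\end{lemma}
\begin{proof}
From the formula for $\ell$,
$$
\E(q;\nu)=\ell(q;\nu)-\ell(q_\nu;\nu)=\E(q;\mu)-\E(q_\nu;\mu)+\langle\Phi[\nu]-\Phi[\mu],m^q-m_\nu\rangle .
$$
By \eqref{bil} and \eqref{errs}, $\langle\Phi[\nu]-\Phi[\mu],m_\mu-m_\nu\rangle\le C\dd(\mu,\nu)\E(q_\nu;\mu)^{1/2}$. Young's inequality gives \eqref{shift1}. In the same way, the bracket in \eqref{shift1} is at most $C\dd(\mu,\nu)\E(q;\mu)^{1/2}$. This gives \eqref{shift2}.
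\end{proof}

We measure the distance from a policy $\pi$ to a solution $(u,m)$ by
$$
\Err(\pi)=\|u^{\pi,m^\pi}-u\|_\infty^{d+1}+\dd(m^\pi,m)^2+\|m^\pi-m\|_1^2+\|\pi-H_p(\cdot,\D u)\|_2^2 .
$$
Let $\mathcal X=\mathcal C^0(Q)\times L^1(Q)\times L^2(Q)$. An \emph{equilibrium} is a triple $(u,m,H_p(x,\D u))$ in which $(u,m)$ is a solution.

\begin{lemma}\label{lem:expl}
\begin{itemize}
\item[(i)] If $(u,m)$ is a solution, then $E(\pi)+\Err(\pi)\le C\E(\pi;m)$ for every policy $\pi$.
\item[(ii)] If $E(\pi_n)\to0$, then $(u^{\pi_n,m^{\pi_n}},m^{\pi_n},\pi_n)$ is precompact in $\mathcal X$, and its cluster points are equilibria.
\item[(iii)] Under ($A4$) there is at most one solution $(u,m)$, and it satisfies $\E(\pi;m)\le E(\pi)$ for every policy $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply \eqref{errs} with $\mu=m=m_m$. Then replace $m$ by $m^\pi$ using \eqref{reg} and \eqref{shift2}.

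(ii) Every subsequence has a further subsequence along which $m^{\pi_n}$ converges to some $m$ in $\M$. Along it, $\E(\pi_n;m)\to0$ by \eqref{shift2}. So $m^{\pi_n}\to m_m$ by \eqref{errs}. Thus $(v^m,m)$ is a solution, and (i) gives convergence in $\mathcal X$.

(iii) Let $(u,m)$ be a solution, $q=q_m$ and $\mu=m^\pi$. Then
\begin{equation}\label{mono}
\E(\pi;m)+\langle\Phi[\mu]-\Phi[m],\mu-m\rangle=\ell(\pi;\mu)-\ell(q;\mu)\le E(\pi).
\end{equation}
The bracket is nonnegative by ($A4$). If $\pi$ is the policy of a second solution, then $E(\pi)=0$, and (i) shows that the two solutions coincide.
\end{proof}

\section{Main results}\label{sec:main}

We allow general learning rates $\gamma_n\in(0,1]$. Given $\gamma_*>0$, we say that they are \emph{$\gamma_*$-admissible} if $\sum_n\gamma_n=\infty$ and there is $n_0$ such that $\gamma_n\le\gamma_*$ for $n\ge n_0$. We then write
$$
S_n=\sum_{k=n_0}^{n-1}\gamma_k\qquad(n\ge n_0).
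$$
The choice $\gamma_n=2/(n+2)$ of \cite{ts} is admissible for every $\gamma_*$. Both algorithms will be reduced to the following lemma.

\begin{lemma}\label{lem:descent}
Assume ($P$). Let $\pi_n$ be policies, and put $\mu_n=m^{\pi_n}$ and $E_n=E(\pi_n)$. Suppose that
\begin{equation}\label{hyp}
\E(\pi_{n+1};\mu_n)\le(1-c_0\gamma_n)E_n,\qquad\dd(\mu_{n+1},\mu_n)^2\le C\gamma_n^2E_n .
\end{equation}
There is $\gamma_*>0$, depending only on the data and the constants in \eqref{hyp}, such that $E_n\to0$ for $\gamma_*$-admissible learning rates. If ($A4$) also holds, then $E_n+\Err(\pi_n)\le Ce^{-cS_n}$.
\end{lemma}
\begin{proof}
Put $J_n=J(\pi_n)$. By \eqref{J} and \eqref{hyp}, if $\gamma_*$ is small and $n\ge n_0$,
\begin{equation}\label{descent}
J_{n+1}\le J_n-\gamma_n(c_0-C\gamma_n)E_n\le J_n-\tfrac12c_0\gamma_nE_n .
\end{equation}
Since $J$ is bounded, $\sum\gamma_nE_n<\infty$. By \eqref{shift2} and \eqref{hyp}, $E_{n+1}\le E_n+C\gamma_nE_n$. The positive increments of $E_n$ are therefore summable, and $E_n$ has a limit. This limit is $0$ because $\sum\gamma_n=\infty$.

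Now assume ($A4$). By Lemma \ref{lem:expl} there is exactly one solution $(u,m)$. Let $J_*=J(q_m)$. We apply \eqref{J} to the pair $q_m,\pi_n$ in both orders, and then use Lemma \ref{lem:expl}(i). This gives
\begin{equation}\label{equiv}
c\big(E_n+\Err(\pi_n)\big)\le\E(\pi_n;m)\le J_n-J_*\le E_n .
\end{equation}
By \eqref{descent}, $J_{n+1}-J_*\le(1-\frac12c_0\gamma_n)(J_n-J_*)$ for $n\ge n_0$. Iterating and using \eqref{equiv} proves the rate.
\end{proof}

\subsection{Algorithm SPI1}

Start from any policy $\bar q^{(0)}$. For $n\ge0$, perform the following steps.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Distribution.} Solve the FPK equation for $m^{(n)}=m^{\bar q^{(n)}}$.
\item[\textbf{(ii)}] \textbf{Evaluation.} Solve the linear equation for $u^{(n)}=u^{\bar q^{(n)},m^{(n)}}$.
\item[\textbf{(iii)}] \textbf{Improvement.} Set $q^{(n+1)}=H_p(x,\D u^{(n)})$.
\item[\textbf{(iv)}] \textbf{Averaging.} Set $\bar q^{(n+1)}=(1-\gamma_n)\bar q^{(n)}+\gamma_nq^{(n+1)}$.
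\end{itemize}
By induction, each $\bar q^{(n)}$ is a policy. We claim no bound on its H\"older norm. Since the averaging acts on the coefficients, we need to know how the density depends on them. This is the only use of ($A5$).

\begin{lemma}\label{lem:cordes}
Under ($A5$), any two policies $q_1,q_2$ satisfy
$$
\|m^{q_1}-m^{q_2}\|_2+\dd(m^{q_1},m^{q_2})\le C\|m^{q_2}(q_1-q_2)\|_2 .
$$
\end{lemma}
\begin{proof}
Let $q_1=(a,b)$. Solve $\LL^{q_1}\psi=\phi$ on $[0,\tau]$ with $\psi(\tau)=\varphi$. On the torus $\|\Delta\psi\|_{L^2}=\|D^2\psi\|_{L^2}$, so ($A5$) gives
$$
\int_{\T}(a:D^2\psi)\Delta\psi\ge(\sigma_0-\sigma_1)\int_{\T}|D^2\psi|^2 .
$$
Multiply the equation by $-\Delta\psi$ and integrate in space. By Young's inequality,
$$
-\frac{d}{dt}\int_{\T}|\nabla\psi|^2+(\sigma_0-\sigma_1)\int_{\T}|D^2\psi|^2\le C\int_{\T}\big(|\nabla\psi|^2+\phi^2\big).
$$
Gronwall's lemma gives $\|\D\psi\|_2\le C(\|\phi\|_2+\|\nabla\varphi\|_{L^2(\T)})$, with $C$ independent of $q_1$. With $\rho=m^{q_1}-m^{q_2}$, formula \eqref{dual} gives
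$$
\int_0^\tau\!\!\int_{\T}\rho\,\phi+\int_{\T}\rho(\tau)\varphi=\int_0^\tau\!\!\int_{\T}m^{q_2}(q_2-q_1)\cdot\D\psi .
$$
Take first $\tau=T$, $\phi=\rho$ and $\varphi=0$. Then take $\phi=0$ and $\varphi$ smooth and $1$-Lipschitz.
\end{proof}

\begin{theorem}\label{thm1}
Assume ($A1$)--($A3$), ($P$) and ($A5$). There are $\gamma_*,c,C>0$ such that, for all $\gamma_*$-admissible learning rates and every initial policy, \textbf{SPI1} has the following properties.
\begin{itemize}
\item[(a)] $E(\bar q^{(n)})\to0$. The sequence $(u^{(n)},m^{(n)},\bar q^{(n)})$ is precompact in $\mathcal X$, and its cluster points are equilibria of \eqref{MFG}.
\item[(b)] If ($A4$) holds, the solution is unique and $E(\bar q^{(n)})+\Err(\bar q^{(n)})\le Ce^{-cS_n}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:expl} and \ref{lem:descent}, it suffices to check \eqref{hyp} for $\pi_n=\bar q^{(n)}$ and $\mu_n=m^{(n)}$. The first inequality is \eqref{contr}.

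For the second, write $q_*=q_{\mu_n}$ and $m_*=m_{\mu_n}$. By \eqref{contr} with $\gamma=1$, we have $\E(q^{(n+1)};\mu_n)\le E_n$. So \eqref{errs} gives
$$
\|q^{(n+1)}-q_*\|_2+\|\bar q^{(n)}-q_*\|_2\le CE_n^{1/2}.
$$
Since $m_*\le C$, Lemma \ref{lem:cordes} with $q_2=q_*$ gives $\|\mu_n-m_*\|_2\le CE_n^{1/2}$. We apply that lemma again, with $q_1=\bar q^{(n+1)}$ and $q_2=\bar q^{(n)}$. As $A$ and $m_*$ are bounded,
$$
\dd(\mu_{n+1},\mu_n)\le C\gamma_n\|\mu_n(q^{(n+1)}-\bar q^{(n)})\|_2
\le C\gamma_n\big(\|\mu_n-m_*\|_2+\|q^{(n+1)}-\bar q^{(n)}\|_2\big)\le C\gamma_nE_n^{1/2}.\qedhere
$$
\end{proof}

\subsection{Algorithm SPI2}

Start from any policy $q^{(0)}$, and set $\bar m^{(0)}=m^{(0)}=m^{q^{(0)}}$ and $\bar w^{(0)}=m^{(0)}q^{(0)}$. For $n\ge0$, perform the following steps.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Evaluation.} Set $\hat q^{(n)}=\bar w^{(n)}/\bar m^{(n)}$ and solve for $u^{(n)}=u^{\hat q^{(n)},\bar m^{(n)}}$.
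\item[\textbf{(ii)}] \textbf{Improvement.} Set $q^{(n+1)}=H_p(x,\D u^{(n)})$.
\item[\textbf{(iii)}] \textbf{Distribution.} Solve for $m^{(n+1)}=m^{q^{(n+1)}}$.
\item[\textbf{(iv)}] \textbf{Averaging.} Set
$(\bar m^{(n+1)},\bar w^{(n+1)})=(1-\gamma_n)(\bar m^{(n)},\bar w^{(n)})+\gamma_n(m^{(n+1)},m^{(n+1)}q^{(n+1)})$.
\end{itemize}
For $\gamma_n=2/(n+2)$ this is the iteration of \cite{ts}, with the steps listed from a different starting point. Note that
\begin{equation}\label{mix}
\hat q^{(n+1)}=(1-s_n)\hat q^{(n)}+s_nq^{(n+1)},\qquad s_n=\gamma_nm^{(n+1)}/\bar m^{(n+1)}\in(0,1].
\end{equation}
The densities are positive and H\"older continuous, so each $\hat q^{(n)}$ is a policy. The FPK equation is linear in the density and the flux, so $\bar m^{(n)}=m^{\hat q^{(n)}}$. By \eqref{mix}, \eqref{gap} and the convexity of $\B$ in $q$,
\begin{equation}\label{conv}
\E(\hat q^{(n+1)};\mu)\le(1-\gamma_n)\E(\hat q^{(n)};\mu)+\gamma_n\E(q^{(n+1)};\mu)\qquad\text{for all }\mu\in\M .
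\end{equation}

\begin{theorem}\label{thm2}
Assume ($A1$)--($A3$) and ($P$). There are $\gamma_*,c,C>0$ such that, for all $\gamma_*$-admissible learning rates and every initial policy, \textbf{SPI2} has the following properties.
\begin{itemize}
\item[(a)] $E(\hat q^{(n)})\to0$. The sequence $(u^{(n)},\bar m^{(n)},\hat q^{(n)})$ is precompact in $\mathcal X$, and its cluster points are equilibria of \eqref{MFG}.
\item[(b)] If ($A4$) holds, the solution is unique and $E(\hat q^{(n)})+\Err(\hat q^{(n)})\le Ce^{-cS_n}$.
\end{itemize}
Moreover,
\begin{equation}\label{close}
\dd(m^{(n+1)},\bar m^{(n)})^2+\|m^{(n+1)}-\bar m^{(n)}\|_1^2\le CE(\hat q^{(n)}).
\end{equation}
In particular, (a) remains true with $m^{(n)}$ in place of $\bar m^{(n)}$.
\end{theorem}
\begin{proof}
Take $\pi_n=\hat q^{(n)}$ and $\mu_n=\bar m^{(n)}$. By \eqref{contr} with $\gamma=1$,
$$
\E(q^{(n+1)};\mu_n)\le(1-c_0)E_n .
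$$
Together with \eqref{conv}, this is the first inequality in \eqref{hyp}. By \eqref{errs}, both $m^{(n+1)}$ and $\mu_n$ lie within $CE_n^{1/2}$ of $m_{\mu_n}$, for $\dd$ and in $L^1$. This proves \eqref{close}. Since $\dd(\mu_{n+1},\mu_n)=\gamma_n\dd(m^{(n+1)},\mu_n)$, the second inequality in \eqref{hyp} follows. Lemmas \ref{lem:expl} and \ref{lem:descent} give (a) and (b). The last assertion follows from \eqref{close} and $m^{(n+1)}-\mu_{n+1}=(1-\gamma_n)(m^{(n+1)}-\mu_n)$.
\end{proof}

\begin{remark}
In Theorems \ref{thm1}(b) and \ref{thm2}(b), the bound is $O(n^{-2c})$ for $\gamma_n=2/(n+2)$. It is $O(n^{-cN})$ for $\gamma_n=N/(n+N)$, and $Ce^{-c\gamma n}$ for a constant learning rate $\gamma\le\gamma_*$. Without ($A4$), inequality \eqref{descent} still gives $\min_{n_0\le k<n}E_k\le C/S_n$.
\end{remark}

\subsection{An explicit rate for drift control}

In the setting of \cite{ts} the exponent can be made explicit. The hypotheses below hold there when the game is monotone and $R$ is large.

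\begin{theorem}\label{thm3}
Let $A=\{\sigma I\}\times\bar B_R$ and assume ($A1$)--($A4$) and ($P$). Suppose that $L$ has a continuous Hessian $L_{bb}$ on $\T\times\bar B_R$, and that the equilibrium drift satisfies $\max_Q|b|<R$. Let $\gamma_n=2/(n+2)$, and let $\pi_n$ be $\bar q^{(n)}$ for \textbf{SPI1} or $\hat q^{(n)}$ for \textbf{SPI2}. Then, for every $\eps>0$,
$$
E(\pi_n)+\Err(\pi_n)=O(n^{-4+\eps}).
$$
\end{theorem}
\begin{proof}
All terms $o(1)$ below are uniform on $Q$. By Theorems \ref{thm1} and \ref{thm2} and Remark \ref{rem:ts}, we have $q^{(n)}\to q_m$ uniformly. The densities $m^{(n)}$, $\mu_n$ and $m_{\mu_n}$ converge uniformly to $m>0$. For both algorithms, therefore,
$$
\pi_{n+1}=(1-s_n)\pi_n+s_nq^{(n+1)},\qquad s_n=(1+o(1))\gamma_n .
$$
Since $\sum\gamma_n=\infty$, it follows that $\pi_n\to q_m$ uniformly.

Fix a point of $Q$ and put $\chi(s)=\B\big(q^{(n+1)}+s(\pi_n-q^{(n+1)}),\D u^{(n)}\big)$. Then $\chi(1)$ is the residual $D_n$ of $\pi_n$. For large $n$ the drift of $q^{(n+1)}$ is interior to $\bar B_R$, so $\chi(0)=\chi'(0)=0$. Since $L_{bb}\ge2\kappa I$ is uniformly continuous, $\chi''(s)=(1+o(1))\chi''(0)$ on $[0,1]$. Hence
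$$
D_n-\B(\pi_{n+1},\D u^{(n)})=\chi(1)-\chi(1-s_n)=(2+o(1))\gamma_nD_n .
$$
Identity \eqref{pdl} with $\tilde q=q_{\mu_n}$ gives $E_n\le\int_Qm_{\mu_n}D_n$. With $\tilde q=\pi_{n+1}$, and using $\mu_{n+1}/m_{\mu_n}=1+o(1)$, it then gives
$$
E_n-\E(\pi_{n+1};\mu_n)\ge(2-o(1))\gamma_nE_n .
$$
By \eqref{J}, \eqref{hyp} and \eqref{equiv},
$$
J_{n+1}-J_*\le\Big(1-\frac{4-o(1)}{n+2}\Big)(J_n-J_*).
$$
So $J_n-J_*=O(n^{-4+\eps})$, and \eqref{equiv} concludes the proof.
\end{proof}

\subsection{Monotone games without a potential}

Let \textbf{SPI2}$(k)$ be \textbf{SPI2} with step (ii) replaced by $k$ improvements against the same flow:
$$
q^{n,0}=\hat q^{(n)},\qquad q^{n,j+1}=H_p\big(x,\D u^{q^{n,j},\bar m^{(n)}}\big),\qquad q^{(n+1)}=q^{n,k}.
$$
One iteration solves $k+1$ linear equations, and \textbf{SPI2}$(1)$ is \textbf{SPI2}.

\begin{theorem}\label{thm4}
Assume ($A1$)--($A4$), but not ($P$). Then \eqref{MFG} has a unique solution. For each $\eps\in(0,1)$ there are $k_0$ and $\gamma_*>0$, depending only on $\eps$ and the data, with the following property. For $k\ge k_0$, all $\gamma_*$-admissible learning rates and every initial policy, \textbf{SPI2}$(k)$ satisfies
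$$
E(\hat q^{(n)})+\Err(\hat q^{(n)})\le Ce^{-(1-\eps)S_n}.
$$
\end{theorem}
\begin{proof}
Put $\mu_n=\bar m^{(n)}$, $E_n=E(\hat q^{(n)})$ and $\zeta=(1-c_0)^{k/2}$. By \eqref{contr}, $\E(q^{(n+1)};\mu_n)\le\zeta^2E_n$. Then \eqref{errs} gives
$$
\dd(m^{(n+1)},m_{\mu_n})\le C\zeta E_n^{1/2},\qquad\dd(\mu_{n+1},\mu_n)\le C\gamma_nE_n^{1/2}.
$$
Let $\delta\Phi=\Phi[\mu_{n+1}]-\Phi[\mu_n]$. By \eqref{shift1} and \eqref{conv},
$$
E_{n+1}\le(1-\gamma_n+\gamma_n\zeta^2+C\gamma_n^2)E_n+\langle\delta\Phi,\mu_{n+1}-m^{(n+1)}\rangle+\langle\delta\Phi,m^{(n+1)}-m_{\mu_n}\rangle .
$$
We have $\mu_{n+1}-m^{(n+1)}=-\frac{1-\gamma_n}{\gamma_n}(\mu_{n+1}-\mu_n)$, so the first bracket is nonpositive by ($A4$). The second is at most $C\gamma_n\zeta E_n$ by \eqref{bil}. Therefore
$$
E_{n+1}\le\big(1-\gamma_n(1-C\zeta-C\gamma_n)\big)E_n,
$$
with $C$ independent of $k$. Choose $k_0$ and $\gamma_*$ so that $C\zeta+C\gamma_*\le\eps$. Then $E_n\le Ce^{-(1-\eps)S_n}$. Lemma \ref{lem:expl} gives existence, uniqueness and the bound on $\Err$.
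\end{proof}

\subsection{Nondifferentiable Hamiltonians}\label{sec:nonsmooth}

We now allow $\kappa=0$ in ($A2$). This includes $L=0$, and hence Pucci operators and bang-bang controls. The maximizer in $H$ need not be unique, so the FPK equation becomes an inclusion, as in \cite{ss}. A \emph{weak solution} is a pair $(u,m)$ with $m\in\M\cap L^1(Q)$ and $u=v^m$, for which there is a measurable $q:Q\to A$ such that
$$
\B(q,\D u)=0\quad\text{a.e.},\qquad\partial_tm+\D^*(mq)=0\quad\text{in distributions}.
$$
To keep the policies H\"older continuous, we replace step (ii) of \textbf{SPI2} by
\begin{equation}\label{soft}
q^{(n+1)}=\mathop{\rm arg\,max}_{y\in A}\big\{y\cdot\D u^{(n)}-L(x,y)-\gamma_n|y|^2\big\}.
\end{equation}
The evaluation step still uses $L$. All statements of Subsection \ref{sec:pot} that do not involve $q_\mu$ remain valid, and so does \eqref{conv}.

\begin{theorem}\label{thm5}
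Assume ($A1$)--($A3$) with $\kappa\ge0$, and ($P$). Let $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Then \textbf{SPI2} with the step \eqref{soft} satisfies $E(\hat q^{(n)})\to0$. The sequence $(u^{(n)},\bar m^{(n)})$ is precompact in $\mathcal C^0(Q)\times\M$, and its cluster points are weak solutions. Suppose also that ($A4$) holds, with strict inequality for $f$ when $m\ne m'$. Then the weak solution is unique and the whole sequence converges to it.
\end{theorem}
\begin{proof}
Write $\mu_n=\bar m^{(n)}$, $E_n=E(\hat q^{(n)})$ and $J_n=J(\hat q^{(n)})$. Put
$$
e_n=u^{(n)}-v^{\mu_n}\ge0,\qquad D_n=\B(\hat q^{(n)},\D u^{(n)}),\qquad r_n=\int_Qm^{(n+1)}D_n .
$$
By \eqref{soft}, $\B(q^{(n+1)},\D u^{(n)})\le C\gamma_n$. So \eqref{pdl} and \eqref{conv} give $\E(\hat q^{(n+1)};\mu_n)\le E_n-\gamma_nr_n+C\gamma_n^2$. Since $\dd(\mu_{n+1},\mu_n)\le C\gamma_n$, we obtain from \eqref{J} and \eqref{reg}
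\begin{equation}\label{ns}
J_{n+1}\le J_n-\gamma_nr_n+C\gamma_n^2,\qquad E_{n+1}\le E_n+C\gamma_n .
\end{equation}
In particular $\sum\gamma_nr_n<\infty$.

Let $h_n=\B(\hat q^{(n)},\D v^{\mu_n})$, which is at most a constant $M$ by \eqref{reg}. We use \eqref{key} twice: with $y$ a maximizer for $H(x,\D v^{\mu_n})$, and with $y=\hat q^{(n)}$. This gives
$$
\min_{y\in A}\LL^ye_n\le\min\{D_n,h_n\}=:\phi_n\le M .
$$
By Proposition \ref{A:krylov}(i), $\|e_n\|_\infty^{d+1}\le C\int_Q\phi_n$. We now apply \eqref{lower} with a constant reference policy, for which $\mathcal I$ is bounded. Taking first $q=q^{(n+1)}$ and then $q=\hat q^{(n)}$, we find for every $\eps>0$
\begin{equation}\label{ns2}
E_n^{d+1}\le\|e_n\|_\infty^{d+1}\le C_\eps\min\{r_n,E_n\}+\eps .
\end{equation}
Fix $\delta>0$. By \eqref{ns2}, $r_n$ is bounded away from zero on the set $\{n:E_n\ge\delta\}$. The sum of $\gamma_n$ over this set is therefore finite, and $E_n<\delta$ infinitely often. For large $n$, let $j(n)$ be the last index $j\le n$ with $E_j<\delta$. By \eqref{ns},
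$$
E_n\le\delta+C\gamma_{j(n)}+C\sum_{k>j(n),\,E_k\ge\delta}\gamma_k .
$$
Since $j(n)\to\infty$, we get $\limsup E_n\le\delta$. Thus $E_n\to0$, and $e_n\to0$ uniformly by \eqref{ns2}.

Take a subsequence along which $\mu_n\to m$ in $\M$. By \eqref{reg} and interpolation, $u^{(n)}\to v^m$ and $\D v^{\mu_n}\to\D v^m$ uniformly. Proposition \ref{A:krylov}(i) and \eqref{dual} show that $\mu_n$ is bounded in $L^{(d+1)/d}(Q)$. We may therefore assume that $(\mu_n,\bar w^{(n)})$ converges weakly in this space, to a limit $(m,w)$ that solves $\partial_tm+\D^*w=0$.

The set of pairs $(m,mq)$ with $m\ge0$ and $q$ taking values in $A$ is closed and convex. On this set the functional $\int_Qm\B(q,\D v^m)$, with $v^m$ held fixed, is convex and continuous. It is therefore weakly lower semicontinuous. So $w=mq$ and
$$
\int_Qm\B(q,\D v^m)\le\lim E_n=0 .
$$
On $\{m=0\}$ we let $q$ be any measurable maximizer. Then $(v^m,m)$ is a weak solution.

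Finally, let $(u,m)$ be any weak solution, with control $q$. Testing its FPK equation with $v^\mu$ shows that its cost against $\mu$ is at least $\int_{\T}m_0v^\mu(0)$, with equality for $\mu=m$. So \eqref{mono} still holds, and $\langle\Phi[\mu_n]-\Phi[m],\mu_n-m\rangle\le E_n$. Under strict monotonicity, every cluster point of $\mu_n$ therefore equals $m$. This proves both uniqueness and convergence.
\end{proof}

\appendix
\section{Some classical parabolic estimates}\label{app}

In the first two propositions, $q$ is a policy and constants may depend on a bound for $\|q\|_{\Ca}$.

\begin{proposition}[{\cite[Chapter IV]{lsu}}]\label{A:lin}
Consider $\LL^q\psi=\phi$ on $[0,\tau]\times\T$ with $\psi(\tau)=\varphi$, where $\tau\le T$. If $\phi\in\Ca$ and $\varphi\in\mathcal C^{2+\alpha}$, there is a unique solution in $\Cb$. If $\phi\in L^r$ and $\varphi\in W^{2-2/r}_r$ with $2\le r<\infty$, there is a unique solution in $W^{1,2}_r$. Moreover,
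$$
\|\D\psi\|_2\le C\big(\|\phi\|_2+\|\nabla\varphi\|_{L^2(\T)}\big).
$$
If $\phi=0$, then also $|\D\psi(t,\cdot)|\le C(\tau-t)^{-1/2}\|\nabla\varphi\|_{L^\infty(\T)}$.
\end{proposition}
The last bound follows from the Gaussian estimates for the first two derivatives of the fundamental solution, because constants solve the equation.

\begin{proposition}\label{A:FPK}
The problem $\partial_tm+\D^*(mq)=0$, $m(0)=m_0$ has a unique solution in $\Ca(Q)$. It is the density of the diffusion controlled by $q$ and satisfies \eqref{dual}. Moreover $\|m\|_{\Ca}\le C$ and $m\ge1/C$.
\end{proposition}
\begin{proof}
Let $a^0$ be a constant elliptic matrix. With zero initial data, the solution of
$$
\partial_t\rho-a^0:D^2\rho=\partial_{ij}\xi_{ij}+\partial_i\xi_i+\xi_0
$$
is $\partial_{ij}U_{ij}+\partial_iU_i+U_0$, where each $U$ solves the same equation with the corresponding $\xi$ as source. On a time interval of length $\tau\le1$, the Schauder estimates give, in the $\Ca$ norm,
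$$
\|\rho\|\le C\|\xi_{ij}\|+C\tau^{1/2}\big(\|\xi_i\|+\|\xi_0\|\big).
$$
For smooth $q$ and $m_0$, apply this to $m$ multiplied by a fine partition of unity, freezing $a$ on each piece. The error terms are absorbed when $\tau$ is small. Iterating in time bounds $\|m\|_{\Ca}$, and existence for general data follows by approximation.

Formula \eqref{dual} follows by density of smooth test functions. Together with Proposition \ref{A:lin}, it gives uniqueness and identifies $m(t)$ with the law of the diffusion. The fundamental solution of $\LL^q$ is strictly positive \cite[Chapter 2]{friedman}, so $m>0$. The lower bound is uniform because bounded sets of policies are precompact in $\mathcal C^0(Q)$, the densities are equicontinuous, and the limit problem has a unique solution.
\end{proof}

\begin{proposition}\label{A:krylov}
Let $q=(a,b)$ be merely measurable, with $\lambda'I\le a\le I/\lambda'$ and $|b|\le1/\lambda'$. There are $C,\theta>0$, depending only on $d$, $\lambda'$ and $T$, with the following properties.
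\begin{itemize}
\item[(i)] (Aleksandrov--Krylov, \cite{krylov87,lieberman}.) If $w\in W^{1,2}_{d+1}(Q)$ and $w(T)\le0$, then $\sup_Qw\le C\|(\LL^qw)^+\|_{d+1}$.
\item[(ii)] (Krylov, \cite[Section 1]{krylov12}.) Let $w\ge0$ be continuous and of class $W^{1,2}_{d+1}$ on $[0,2]\times\bar B_1$, with $\LL^qw\ge0$. Then, for all $s>0$,
$$
\big|\{(t,x)\in(1,2)\times B_{1/2}:\LL^qw\ge s\}\big|\le C\big(w(0,0)/s\big)^\theta .
$$
\end{itemize}
\end{proposition}

\begin{proposition}\label{A:bellman}
Let $A$ be as in ($A2$), and let $\alpha$ be smaller than the Evans--Krylov exponent determined by $d$ and $A$. Write $z=(t,x)$.
\begin{itemize}
\item[(i)] (Evans--Krylov, \cite{krylov87,lieberman,wang}.) Let $l$ be continuous on $Q\times A$, and suppose that $\sup_y\|l(\cdot,y)\|_{\Ca}+\|\varphi\|_{\mathcal C^{2+\alpha}}\le M$. Then the problem
$$
\max_{y\in A}\{\LL^y\psi-l(z,y)\}=0,\qquad\psi(T)=\varphi
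$$
has a unique solution in $\Cb(Q)$, and $\|\psi\|_{\Cb}\le C_M$.
\item[(ii)] (Caffarelli--Wang, \cite{wang,cks}.) Let $\mathcal H(z,p)$ be convex and $\mathcal C^1$ in $p$, with $\mathcal H_p\in A$ and $\mathcal H(z,0)=0$. Suppose that $|\mathcal H(z,p)-\mathcal H(z',p)|\le\omega(|z-z'|)|p|$ for a modulus of continuity $\omega$. If $\psi\in\Cb(Q)$ solves $-\partial_t\psi+\mathcal H(z,\D\psi)=\phi$ with $\psi(T)=0$, then
$$
\|\psi\|_{W^{1,2}_r(Q)}\le C\|\phi\|_r\qquad\text{for }d+2<r<\infty,
$$
where $C$ depends only on $d$, $T$, $A$, $r$ and $\omega$.
\end{itemize}
\end{proposition}
Part (ii) is usually stated as an interior estimate, without the gradient and with $\|\psi\|_\infty$ on the right. To obtain the form above, extend $\psi$ and $\phi$ by zero for $t>T$ and cover $Q$ by finitely many cylinders. The gradient term is absorbed by interpolation. Since $\mathcal H(z,\D\psi)=y(z)\cdot\D\psi$ for some $y(z)\in A$, Proposition \ref{A:krylov}(i) bounds $\|\psi\|_\infty$.

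\begin{thebibliography}{99}
\bibitem{aronson} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.
\bibitem{ccg} S. Cacace, F. Camilli, A. Goffi, A policy iteration method for mean field games, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 85.
\bibitem{ct} F. Camilli, Q. Tang, Rates of convergence for the policy iteration method for mean field games systems, \emph{J. Math. Anal. Appl.} 512 (2022), 126138.
\bibitem{ch} P. Cardaliaguet, S. Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 569--591.
\bibitem{cjk} I. Chowdhury, E. R. Jakobsen, M. Krupski, On fully nonlinear parabolic mean field games with nonlocal and local diffusions, arXiv:2104.06985.
\bibitem{cks} M. G. Crandall, M. Kocan, A. \'Swi\k{e}ch, $L^p$-theory for fully nonlinear uniformly parabolic equations, \emph{Comm. Partial Differential Equations} 25 (2000), 1997--2053.
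\bibitem{fs} E. B. Fabes, D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, \emph{Duke Math. J.} 51 (1984), 997--1016.
\bibitem{friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.
\bibitem{ggktz} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang, Newton's method and policy iterations for viscous Hamilton--Jacobi equations, arXiv:2611.15678.
\bibitem{hs} S. Hadikhanloo, F. J. Silva, Finite mean field games: fictitious play and convergence to a first order continuous mean field game, \emph{J. Math. Pures Appl.} 132 (2019), 369--397.
\bibitem{hmc} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.
\bibitem{ir} V. Ignazio, M. Ricciardi, A second-order Mean Field Games model with controlled diffusion, arXiv:2407.20826.
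\bibitem{kl} S. Kakade, J. Langford, Approximately optimal approximate reinforcement learning, \emph{Proc. ICML} (2002), 267--274.
\bibitem{krylov87} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.
\bibitem{krylov12} N. V. Krylov, Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients, \emph{Discrete Contin. Dyn. Syst. Ser. B} 17 (2012), 2073--2090; arXiv:1201.4573.
\bibitem{lacker} D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, \emph{Stochastic Process. Appl.} 125 (2015), 2856--2894.
\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.
\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{lp} P. Lavigne, L. Pfeiffer, Generalized conditional gradient and learning in potential mean field games, \emph{Appl. Math. Optim.} 88 (2023); arXiv:2209.12772.
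\bibitem{lieberman} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{miao} L. Miao, Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions, arXiv:2609.15607.
\bibitem{ns} H. Nakamura, N. Saito, On the generalized conditional gradient method for mean field games with local coupling terms, arXiv:2601.18224.
\bibitem{perrin} S. Perrin, J. P\'erolat, M. Lauri\`ere, M. Geist, R. Elie, O. Pietquin, Fictitious play for mean field games: continuous time analysis and applications, \emph{NeurIPS} (2020).
\bibitem{expl} Policy iteration convergence for exploratory stochastic control with controlled diffusion, preprint, arXiv:2612.40236.
\bibitem{ss} T. Sales, I. Smears, Fully nonlinear second-order mean field games with nondifferentiable Hamiltonians, arXiv:2511.12780.
\bibitem{ts} Q. Tang, J. Song, Learning optimal policies in potential Mean Field Games: Smoothed Policy Iteration algorithms, \emph{SIAM J. Control Optim.} 62 (2024); arXiv:2212.04791.
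\bibitem{twz} H. V. Tran, Z. Wang, Y. P. Zhang, Policy iteration for exploratory Hamilton--Jacobi--Bellman equations, \emph{Appl. Math. Optim.} 91 (2025).
\bibitem{wang} L. Wang, On the regularity theory of fully nonlinear parabolic equations I, II, \emph{Comm. Pure Appl. Math.} 45 (1992), 27--76, 141--178.
\bibitem{wz} Z. Wang, Z. Zhou, Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients, arXiv:2612.43583.
\end{thebibliography}

\end{document}
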